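# Exact Confidence Regions along Estimated Directions of Recession

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the maximum likelihood estimate in a full exponential family does not exist, Geyer's theorem locates it at infinity in a generic direction of recession and supplies an increasing probability from which one-sided confidence intervals are read. The theorem treats the direction as fixed, but the data choose it, and the nominal 95% region covers less than 63% of the time in Geyer's own logistic model. We prove a version of the theorem for the direction chosen by the data. It gives finite-sample coverage in every dimension without assuming polyhedral convex support. For repeated sampling and Poisson regression the correction depends only on the limiting conditional model and disappears as that model becomes well sampled. We also characterize all valid reweightings of the faces of a polyhedral support, treat arbitrary independent trials, and find the exact order of the error of the uncorrected region in Poisson regression.

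## 1. Introduction

A zero count shows that a mean is small. It does not show that the mean is zero. When many zeros, or a separated logistic regression, send the maximum likelihood estimate (MLE) to infinity, the user needs to know how far from infinity the true parameter may be.

Geyer [11] proved that, for polyhedral convex support and under three further assumptions, the MLE in the Barndorff-Nielsen completion [1] is reached along one generic direction of recession (GDOR). The limit is the original family conditioned on a hyperplane $H$, called the limiting conditional model (LCM). The probability of $H$ increases to one along the GDOR. His one-sided intervals are sections of the region

$$\{\,\theta:\operatorname{pr}_\theta(Y\in H)>\alpha\,\}.\tag{1}$$

This inverts a test of level $\alpha$ when $H$ is chosen in advance. Since $H$ is computed from the data, the coverage of (1) can in fact be arbitrarily close to zero.

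Our main result, Theorem 1, replaces the probability in (1) by a function that behaves in the same way along the GDOR and is a valid $P$-value. Its simplest consequence, which Corollary 3 extends to arbitrary independent trials, is that

$$\{\,\theta:\operatorname{pr}_\theta(Y\in H)^{1-\kappa}>\alpha\,\}\tag{2}$$

has coverage at least $1-\alpha$. Here $\kappa$ is the expected fraction of the experiment that must be rerun, within the LCM at $\theta$, before the same directions of recession are found again. The number of parameters does not appear in (2), and $\kappa$ tends to zero under replication.

## 2. Examples

### 2.1. Binomial Data

Observe no successes in $n$ trials with success probability $p$. Region (1) is $(1-p)^n>\alpha$, and there is a mirror image when all trials succeed. For $n=5$ and $p=1/2$, the 95% region misses with probability $1/16$.

Theorem 1 gives $(1-p)^{n-1}>\alpha$. One observation is spent on learning which end of the sample space is in question.

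### 2.2. Quadratic Logistic Regression

The model of [11, Section 2.2] has thirty Bernoulli responses with $\operatorname{logit}p_i=\theta_1+\theta_2i+\theta_3i^2$. Let every $p_i$ be $1/30$. A data set whose only success is case $j$ is completely separated by the polynomial $\frac12-(i-j)^2$. For such data, (1) is exactly the region (23) of [11], and $\operatorname{pr}_\theta(Y\in H)$ is the probability of the data, about $0.0125$.

There are thirty such data sets. The 95% region therefore misses the truth with probability at least $(29/30)^{29}>0.37$.

The data analyzed in [11] have successes in cases 13 through 23. The cases $B=\{12,13,23,24\}$ alone determine the directions of recession. Let $\pi_i$ be the probability of the response observed in case $i$, and let $V=\sum_i(1-\pi_i)$. Theorem 5 gives the valid region

$$(1+V)(1+V/2)(1+V/3)(1+V/4)\prod_{i\notin B}\pi_i>0.05 .$$

### 2.3. A Table with 128 Cells

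Take the saturated Poisson model with 128 cells, each having mean 3. Any zero count makes the 95% region (1) miss, and this happens with probability above $0.998$.

Now take the model of [11, Section 2.3], which has 64 parameters. Its LCM fixes sixteen cells at zero and has rank 63. Let $S$ be the total mean of the sixteen cells. Region (1) says $S<\log20\approx3.00$. A correction based on dimension alone gives about $S<78$.

Suppose the other cells have means at least $\mu$. The mean time needed to see 63 cells with linearly independent rows in the model matrix is at most $(1+\frac12+\dots+\frac1{63})/\mu$, so $\kappa<4.73/\mu$. Region (2) thus gives $S<3.93$ on the part of the parameter space where $\mu\ge20$, and $S<3.07$ where $\mu\ge200$.

## 3. Theory

All proofs are in the appendix. We call $P_\theta$ a *valid $P$-value* if $\operatorname{pr}_\theta(P_\theta\le\alpha)\le\alpha$ for all $\theta$ and all $\alpha\in(0,1)$. Then $\{\theta:P_\theta>\alpha\}$ has coverage at least $1-\alpha$.

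### 3.1. Normal Cones and Faces

Consider a full exponential family with natural statistic $Y$ in $\mathbb R^q$, natural parameter space $\Theta$, and convex support $C$. The directions of recession at $y\in C$ form the normal cone

$$N_C(y)=\{\,\delta:\langle x-y,\delta\rangle\le0\text{ for all }x\in C\,\}.$$

The MLE exists if and only if this cone is a subspace [11, Theorems 3 and 4]. Otherwise a GDOR is any $\delta$ in its relative interior, and $H=\{x:\langle x-y,\delta\rangle=0\}$.

Define the face

$$F(y)=\{\,x\in C:N_C(y)\subset N_C(x)\,\}.$$

When the MLE exists, $F(y)=C$. Otherwise $F(y)=C\cap H$, because a linear function that is nonpositive on a cone and zero at a relative interior point is zero on the cone. We have $F(x)\subset F(y)$ if and only if $N_C(y)\subset N_C(x)$. A strict inclusion of faces raises dimension.

The normal cone at an average of points of $C$ is the intersection of their normal cones. We say that the points *generate* the face of their average. Since the graph of $N_C$ is closed, failure of an inclusion between such intersections defines a $\sigma$-compact set. Hence the events below are measurable.

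### 3.2. A Fixed Direction

Suppose $\delta$ is a GDOR and $\operatorname{pr}_\theta(Y\in H)>0$. Theorem 6 of [11] says that the distribution with parameter $\theta+s\delta$ converges, as $s\to\infty$, to $\operatorname{pr}_\theta(\,\cdot\mid Y\in H)$. It also says that $s\mapsto\operatorname{pr}_{\theta+s\delta}(Y\in H)$ is continuous, strictly increasing, and tends to one. Here and below, $s$ ranges over values with $\theta+s\delta\in\Theta$.

Polyhedrality and the other assumptions of [11, Section 3.7] are used there to guarantee an MLE in the LCM and to construct the intervals. Our coverage statements need none of them.

### 3.3. A Direction Chosen by the Data

We treat two sampling schemes together.

In *repeated sampling*, we observe $n$ independent copies of a natural statistic $X$. We take $Y$ to be their average and $C$ to be the convex support of $X$. Time $t$ counts observations. This includes multinomial sampling for log-linear models.

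In *Poisson regression*, cell $i$ has mean $\mu_i=\exp(o_i+\langle m_i,\theta\rangle)$, where $o_i$ is an offset and $m_i$ a row of the model matrix. We regard copies of $m_i$ as arriving in continuous time at rate $\mu_i$. Then $Y$ is the sum of the arrivals up to time $n=1$, and $C$ is the cone generated by the rows. The empty sample generates $F(0)$.

For a face $F=F(y)\ne C$, let $\pi$ be the probability that no observation falls outside $F$ in one unit of time. Thus

$$\operatorname{pr}_\theta(Y\in H)=\pi^n.$$

Now sample from the LCM, and let $T$ be the first time at which the sample generates $F$. Under the assumptions of [11], this is the first time at which the MLE exists in the LCM.

Call $F$ *attainable* if $\pi>0$ and $T<\infty$ with positive probability. When the family is discrete or $C$ is polyhedral, the observed face is almost surely attainable or equal to $C$. For attainable $F$ define

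$$P_\theta(y)=\frac{E\,\pi^{\max(T,n)}}{E\,\pi^{T}},\tag{3}$$

and in all other cases put $P_\theta(y)=1$.

**Theorem 1.** *For repeated sampling from any full exponential family, and for any Poisson regression, the following holds.*

(a) *The $P$-value* (3) *is valid.*

*Suppose also that $F(y)$ is attainable and has dimension $d$, and let $\delta$ be a GDOR.*

(b) *The function $s\mapsto P_{\theta+s\delta}(y)$ is continuous, nondecreasing, and tends to one. It is strictly increasing if $\operatorname{pr}(T<n)>0$.*

(c) *The mean of $T$ is finite, and $\pi^n\le P_\theta(y)\le\pi^{\,n-ET}$.*

(d) *In repeated sampling, $P_\theta(y)\le\operatorname{pr}\{\operatorname{Binomial}(n-1,1-\pi)\le d\}$. In Poisson regression, $P_\theta(y)\le\operatorname{pr}\{\operatorname{Poisson}(-\log\pi)\le d\}$.*

*The bound in* (a) *is attained in every dimension. In the saturated multinomial model with equal probabilities, $\operatorname{pr}_\theta(P_\theta\le\alpha)=\alpha$ at every value $\alpha$ that $P_\theta$ takes.*

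Part (b) shows that the region meets each line in the direction $\delta$ in a one-sided interval, as in [11]. Parts (a) and (c) give (2) with $\kappa=ET/n$. When $n>ET$, the upper confidence bound for $-\log\pi$ exceeds that of (1) by a factor of at most $n/(n-ET)$.

The law of $T$ does not change along directions of constancy of the LCM. One simulation of $T$ therefore serves for all the lines searched in [11, Section 3.16.2].

### 3.4. Random Chains of Faces

For a family with no sampling structure, it is natural to replace $\alpha$ in (1) by $\alpha w(F(y))$, where $w$ is a weight on faces. The next theorem says exactly which weights work. A *chain* is a collection of nested faces. An *antichain* is a collection in which no face contains another.

**Theorem 2.** *For a polyhedron $C$ and a nonnegative function $w$ on its nonempty proper faces, the following are equivalent.*

(a) *In every full exponential family with convex support $C$, the ratio $\operatorname{pr}_\theta(Y\in F)/w(F)$, evaluated at the observed face, is a valid $P$-value. It is taken to be one if $F=C$ or $w(F)=0$.*

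(b) *The sum of $w$ over each antichain is at most one.*

(c) *There is a random chain that contains each $F$ with probability $w(F)$.*

*For an arbitrary convex support, weights of the form* (c) *still give a valid $P$-value, and the law of the chain may depend on $\theta$.*

In particular, the best constant weight is the reciprocal of the size of the largest antichain. Region (1) uses the constant weight one.

### 3.5. Independent Trials

Let $Y=X_1+\dots+X_n$, where the $X_i$ are independent and have exponential family distributions with common natural parameter $\theta$ and convex supports $C_i$. This includes generalized linear models with canonical link. It also includes unconditional aster models, with individuals as the trials. Since support functions add,

$$N_C(y)=\bigcap_iN_{C_i}(x_i).$$

Say that an outcome $x$ of trial $i$ *agrees* with the observed face if $N_C(y)\subset N_{C_i}(x)$. Equivalently, $\langle x-x_i,\delta\rangle=0$ for a GDOR $\delta$. Let $\pi_i$ be the probability of agreement and put $V=\sum_i(1-\pi_i)$. Then $\operatorname{pr}_\theta(Y\in H)=\prod_i\pi_i$.

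Imagine repeating each trial at the times of its own Poisson process of rate one. In this section, $T$ is the first time at which the normal cones of the agreeing repetitions intersect in $N_C(y)$.

**Corollary 3.** *For independent trials,*

$$\frac{\operatorname{pr}_\theta(Y\in H)}{E\,e^{-VT}}\tag{4}$$

*is a valid $P$-value, when taken to be one if the MLE exists or the denominator vanishes. If $\operatorname{pr}_\theta(Y\in H)>0$ and $ET<\infty$, it is at most $\operatorname{pr}_\theta(Y\in H)^{1-ET}$.*

This gives (2) with $\kappa=ET$. Replicating the design $r$ times divides $\kappa$ by $r$.

There is also a correction that needs no simulation, at the price of depending on the order of the trials. Fix that order in advance, and let $\tau$ be the least $t$ for which $\bigcap_{i\le t}N_{C_i}(X_i)=N_C(Y)$.

**Theorem 4.** *For independent trials, $\prod_{i>\tau}\pi_i$ is a valid $P$-value. Given $\tau$ and the first $\tau$ trials, the remaining trials are independent and have exactly their LCM distributions.*

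*In Poisson regression, give each counted event an independent uniform time in $[0,1]$, and let $\tau$ be the first time at which the events generate $F(Y)$. Then $\pi^{1-\tau}$ is a valid $P$-value.*

So the GDOR may be treated as fixed, provided the trials up to the last one that changed the cone are set aside. In Section 2.3, this gives the randomized 95% bound $S<(\log20)/(1-\tau)$, which involves no nuisance parameters.

### 3.6. Complete Separation

In logistic regression, $X_i=Z_im_i$ with $Z_i$ Bernoulli. The observed response $z$ is *completely separated* if some $\delta$ has $\langle m_i,\delta\rangle>0$ whenever $z_i=1$ and $\langle m_i,\delta\rangle<0$ whenever $z_i=0$. Then $\pi_i=\operatorname{pr}_\theta(Z_i=z_i)$.

**Theorem 5.** *In logistic regression with $q$ parameters, each of the following is a valid $P$-value, when taken to be one for data that are not completely separated.*

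(a) *The product $\prod_{j=1}^k(1+V/j)\prod_{i\notin B}\pi_i$, where $B$ is any set of $k$ cases whose observed responses determine the cone $N_C(y)$.*

(b) *The probability under $\theta$ that a new response vector differs from $z$ in at most $2q$ cases.*

*In* (b)*, the number $2q$ cannot be replaced by $q-1$.*

Part (b) remains useful when many cases are needed to determine the cone.

### 3.7. The Error of the Uncorrected Region

Let $e_q(\alpha)$ be the supremum of the probability that (1) misses the true parameter, over all Poisson regressions with $q$ parameters and any number of cells.

**Theorem 6.** *Put $x=\log(1/\alpha)$ and $k=\lfloor(q-1)/2\rfloor$. There is a constant $c_q$ depending only on $q$ such that*

$$\alpha\sum_{j=0}^{k}\frac{x^j}{j!}\;\le\;e_q(\alpha)\;\le\;\alpha\min\Big\{c_q(1+x)^k,\ \sum_{j=0}^{q-1}\frac{x^j}{j!}\Big\}.$$

For fixed $q$, the error is thus of exact order $\alpha\log^k(1/\alpha)$ as $\alpha\to0$. For fixed $\alpha$, it tends to one as $q\to\infty$. At nominal level 5%, it exceeds 19% for $q=3$ and 64% for $q=7$.

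### 3.8. Combining One-Sided and Two-Sided Inference

The $P$-values (3) and (4) depend on the data only through $F(Y)$. Let $U_\theta$ be any $P$-value that is valid conditionally on $F(Y)$. Conditioning on $F(Y)$ shows that

$$\{\,\theta:P_\theta>\alpha_1\text{ and }U_\theta>\alpha_2\,\}$$

has coverage at least $(1-\alpha_1)(1-\alpha_2)$. Its images give simultaneous confidence sets for all functions of $\theta$. These include the differences of means in aster models asked about in [11, Section 4].

In the schemes of Theorem 1, the conditional law given $F(Y)=F$ is the LCM conditioned on $T\le n$. Its total variation distance from the LCM is $\operatorname{pr}(T>n)$. This bounds the error in conditional level made by computing $U_\theta$ from the LCM itself.

### 3.9. Comparison with Earlier Work

The completion is described in general by Csiszár and Matúš [6], and for log-linear models by Fienberg and Rinaldo [9]. Eck and Geyer [8] compute the LCM from the Fisher information and retain the intervals of [11]. Kosmidis [12] determines which linear combinations of parameters have finite, infinite, or indeterminate estimates. These results identify the limit. To our knowledge, a coverage theorem that accounts for the choice of $H$ and recovers (1) under replication is new.

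Valid regions of other kinds are available. Universal inference [15] obtains them by splitting the sample. For logistic regression with $n$ cases, Chardon, Pathak and Zhivotovskiy [4] prove validity of the likelihood region with cutoff $q\log(en/q)+\log(1/\alpha)$. On the lines searched in [11], this is (1) with $\alpha$ multiplied by $(q/en)^q$. That correction grows under replication, whereas ours vanishes. The polynomial designs with rare responses in Section 2.2 and Theorem 6 are of the kind used in their lower bound.

Theorem 1(d), with the largest possible dimension in place of $d$, is a bound of the type proved by Campi and Garatti [2] for random convex programs. See [3] for bounds using an observed complexity. Part (c) is much stronger than (d) when many different subsamples generate the face, as in Section 2.3.

Three devices in the proofs are borrowed. Weighting an antichain by a random chain is due to Lubell [13]. The inclusion matrix argument for Theorem 5(b) is due to Frankl and Pach [10]. Removing successive bases, in the proof of Theorem 6, imitates the sparse certificates used for graph connectivity.

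## 4. Discussion

Region (1) can be badly wrong when the observed face is one of many that might easily have occurred. It is nearly right when a small part of the data already determines the face. The time $T$ measures the difference between these situations. Under the assumptions of [11], it can be simulated with the linear programs used there to decide whether an MLE exists.

We do not claim that our regions are the smallest possible in a given model. One can always calibrate (1) separately at each $\theta$ by simulating the whole model. Theorem 1 replaces that calculation by one within the LCM and guarantees that the result is a one-sided interval.

Two questions remain for binary data. The best radius in Theorem 5(b) lies between $q$ and $2q$, and we have not determined it. We have also not extended that part of the theorem to quasi-complete separation, where Corollary 3 and Theorem 4 apply but may be conservative.

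## Appendix A: Proofs

*Proof of Theorem 1.* Fix $\theta$, continue sampling forever, and let $F_t$ be the face generated by time $t$. These faces increase and take at most $q+1$ values.

For attainable $F$, let $A_F$ be the event that $F_t=F$ for some $t$, and let $\sigma_F$ be the time of the first observation outside $F$. Since $F\ne C$ is closed and convex, $\pi<1$ and $\sigma_F$ is finite. Construct $T$ from the observations that fall in $F$, numbering them consecutively in repeated sampling. Then $T$ is independent of $\sigma_F$, we have $\operatorname{pr}(\sigma_F>t)=\pi^t$, and $A_F=\{T<\sigma_F\}$. Hence

$$\operatorname{pr}(A_F)=E\pi^T,\qquad P_\theta=\operatorname{pr}(\sigma_F>n\mid A_F).\tag{5}$$

The probabilities $\operatorname{pr}(A_F)$ are positive and sum to at most $q+1$, so there are countably many attainable faces.

For (a), call an attainable face *bad* if its $P$-value is at most $\alpha$. Adjoin to $F$, one at a time, the observation at $\sigma_F$ and those after it. Let $L_F$ be the event that none of the faces so generated is bad. The sequence of these observations is independent of $\sigma_F$ and the earlier observations jointly. Hence $L_F$ is independent of $A_F$ and of $A_F\cap\{\sigma_F>n\}$.

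For bad $F$, the event $A_F\cap L_F$ says that $F$ is the last bad face visited. These events are disjoint. If $F_n$ is bad, then there is a last bad face $F$. It contains $F_n$, so $\sigma_F>n$. By (5),

$$\begin{aligned}
\operatorname{pr}(F_n\text{ is bad})
&\le\sum_{F\text{ bad}}\operatorname{pr}(A_F,\ \sigma_F>n)\operatorname{pr}(L_F)\\
&\le\alpha\sum_{F\text{ bad}}\operatorname{pr}(A_F\cap L_F)\le\alpha .
\end{aligned}$$

For (c), choose $t>0$ with $\operatorname{pr}(T\le t)>0$. Disjoint blocks of length $t$ in the LCM generate $F$ independently, so $T$ has a geometric tail. The lower bound follows from $\max(T,n)\le T+n$. The upper bound follows from $\max(T,n)\ge n$ and Jensen's inequality $E\pi^T\ge\pi^{ET}$.

For (b), put $a(t)=\operatorname{pr}(T\le t)$. Interpreting integrals as sums in discrete time, Fubini's theorem gives

$$P_\theta=\frac{I_+}{I_++I_-},\qquad I_+=\int_{t\ge n}\pi^{t-n}a(t)\,dt,\qquad I_-=\int_{0\le t<n}\pi^{t-n}a(t)\,dt.\tag{6}$$

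Along $\theta+s\delta$, the LCM and hence $a$ are constant, while $\pi$ increases continuously and strictly to one by Section 3.2. Now $I_+$ is nondecreasing in $\pi$. The integral $I_-$ is strictly decreasing if $\operatorname{pr}(T<n)>0$, and is zero otherwise. This proves monotonicity. Continuity follows from (3) by bounded convergence, and the limit follows from $\pi^n\le P_\theta\le1$.

For (d), first consider repeated sampling. We may assume $n\ge d+1$, since otherwise the bound is one. If $t$ observations generate $F$, then so does the first together with at most $d$ others, namely those that enlarged the face. Deleting one of the last $t-1$ observations at random gives

$$a(t-1)\ge\Big(1-\frac d{t-1}\Big)a(t).$$

So $a/g$ is nonincreasing on $t\ge d+1$, where $g(t)=\binom{t-1}d$. Put $g(t)=0$ for $t\le d$.

In Poisson regression, any sample that generates $F$ contains at most $d$ arrivals that already do so. Retaining each arrival with probability $u$ gives $a(ut)\ge u^da(t)$. So $a/g$ is nonincreasing on $t>0$ with $g(t)=t^d$.

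In both cases put $r=a(n)/g(n)$, which is positive because $F$ is attainable. Then $a\le rg$ on $t\ge n$ and $a\ge rg$ on $t<n$. Replacing $a$ by $rg$ can therefore only increase (6). The law proportional to $g(t)\pi^t$ is the waiting time for event number $d+1$, in Bernoulli trials with success probability $1-\pi$ or in a Poisson process of rate $-\log\pi$. The probability that this time is at least $n$ is the asserted bound.

Finally, in the equiprobable multinomial model, a face is a set of $j$ categories. The order in which categories first appear is independent of the times at which new categories appear. By (5), the $P$-value is the probability that a sample of size $n$ contains at most $j$ categories. It is thus the distribution function of the number of observed categories evaluated at that number, which gives the equality. □

*Proof of Theorem 2.* A chain contains at most one member of an antichain, so (c) implies (b).

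Assume (b), and call a proper face $F$ bad if $w(F)>0$ and $\operatorname{pr}_\theta(Y\in F)\le\alpha w(F)$. Since dimensions are bounded, each bad face lies in a maximal bad face, and the maximal ones form an antichain $\mathcal A$. As $Y\in F(Y)$,

$$\operatorname{pr}_\theta\{F(Y)\text{ is bad}\}\le\sum_{F\in\mathcal A}\operatorname{pr}_\theta(Y\in F)\le\alpha\sum_{F\in\mathcal A}w(F)\le\alpha .$$

This proves (a). The argument uses only one value of $\theta$. Under (c) the weights sum to at most $q+1$, so countably many are positive whatever $C$ may be. This proves the last assertion of the theorem.

Suppose (b) fails for an antichain $\mathcal A$ with positive weights of total $W>1$, and take $\alpha<1/W$. For each face $F$, including $C$, choose a distribution $\nu_F$ concentrated on the relative interior of $F$ and having convex support $F$. The distribution

$$\sum_{F\in\mathcal A}\alpha w(F)\nu_F+(1-\alpha W)\nu_C$$

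belongs to a full exponential family with convex support $C$. Under it, each $F\in\mathcal A$ has probability $\alpha w(F)$ and hence $P$-value $\alpha$. One of these faces is observed with probability $\alpha W>\alpha$, so (a) fails.

It remains to derive (c) from (b). If $w(F)=k_F/K$ with integers $k_F$ and $K$, replace each face by $k_F$ mutually incomparable copies. Every antichain in the resulting order has at most $K$ elements. By Dilworth's theorem [7], the order can be partitioned into $K$ chains, some possibly empty. Choose one uniformly. For real weights, approximate from below by rationals and use compactness of the set of distributions on chains. □

*Proof of Corollary 3.* Let $K_t$ be the intersection of the normal cones of all repetitions made by time $t$, with $K_0=\mathbb R^q$. These cones decrease. Hence the proper faces $F(y)$ for which $N_C(y)=K_t$ at some time form a random chain.

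For a given face, the agreeing and disagreeing repetitions are independent Poisson processes, and the latter has rate $V$. The face belongs to the chain exactly when $T$ precedes the first disagreement. This has probability $Ee^{-VT}$, so Theorem 2 applies. The upper bound follows from $Ee^{-VT}\ge e^{-VET}$ and $V\le-\sum_i\log\pi_i$. □

*Proof of Theorem 4.* Put $K_t=\bigcap_{i\le t}N_{C_i}(X_i)$ and, for a fixed cone $K$,

$$Q(K,t)=\prod_{i>t}\operatorname{pr}_\theta\{K\subset N_{C_i}(X_i)\}.$$

This does not decrease when $K$ shrinks or $t$ grows. The proposed $P$-value is $Q(K_\tau,\tau)$. Let $\rho$ be the least $t\in\{0,\dots,n-1\}$ with $Q(K_t,t+1)>\alpha$. It exists because $Q(K,n)=1$, and it is a stopping time.

Suppose $Q(K_\tau,\tau)\le\alpha$. For $t<\tau$, monotonicity gives $Q(K_t,t+1)\le\alpha$. Thus $\rho\ge\tau$ and $K_n=K_\rho$. Moreover $Q(K_\rho,\rho)\le\alpha$. This is the supposition if $\rho=\tau$, and otherwise follows from $K_\rho=K_{\rho-1}$ and the minimality of $\rho$.

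Given the trials up to $\rho$, the event $K_n=K_\rho$ has probability $Q(K_\rho,\rho)$. Hence

$$\operatorname{pr}\{Q(K_\tau,\tau)\le\alpha\}\le E\big[Q(K_\rho,\rho)\,1\{Q(K_\rho,\rho)\le\alpha\}\big]\le\alpha .$$

The event $\tau=t$ is the intersection of an event determined by the first $t$ trials with the events $K_t\subset N_{C_i}(X_i)$ for $i>t$. Given the first $t$ trials, these constrain the later trials separately, each to agree with the face. This proves the assertion about conditional laws.

In Poisson regression, write $\pi(F_t)$ for the value of $\pi$ at $F_t$, with $\pi(C)=1$. Use the stopping time $\rho=\inf\{t\in[0,1]:\pi(F_t)^{1-t}>\alpha\}$. If $\pi(F_\tau)^{1-\tau}\le\alpha$, then $\rho\ge\tau$, $F_1=F_\rho$, and $\pi(F_\rho)^{1-\rho}=\alpha$. By the strong Markov property, the last two conditions hold together with probability at most $\alpha$. □

*Proof of Theorem 5.* For (a), the time $T$ of Section 3.5 is at most the time needed to obtain an agreeing repetition of every case in $B$. By concavity, $1-e^{-\pi_it}\ge\pi_i(1-e^{-t})$. Thus

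$$Ee^{-VT}\ge\Big(\prod_{i\in B}\pi_i\Big)\int_0^\infty Ve^{-Vt}(1-e^{-t})^k\,dt=\prod_{i\in B}\pi_i\prod_{j=1}^k\frac j{j+V}.$$

The product in (a) is therefore at least (4), whichever $B$ is chosen.

For (b), fix $\theta$ and recode each response so that zero is a most probable value. Its odds $\omega_i$ are then at most one. Identify response vectors with subsets of cases, and write $\omega^J=\prod_{i\in J}\omega_i$. The probability of $z$ is $p_0\omega^z$, where $p_0$ is the probability of the empty set. Let $\mathcal Z$ be the set of completely separated vectors with $P$-value at most $\alpha$. We may assume it is nonempty.

If $|J|>q$, there is a nontrivial relation $\sum_{i\in J}\lambda_im_i=0$. No $\delta$ has $\langle m_i,\delta\rangle$ of the strict sign of $\lambda_i$ whenever $\lambda_i\ne0$. So some response pattern on $J$ never occurs in $\mathcal Z$. Expanding the indicator of that pattern expresses $\prod_{i\in J}z_i$, as a function on $\mathcal Z$, in terms of monomials of lower degree. By induction, the monomials of degree at most $q$ span all functions on $\mathcal Z$.

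The matrix with entries $1\{J\subset z\}$, for $z\in\mathcal Z$ and $|J|\le q$, therefore has full row rank. A nonzero term in a nonzero maximal minor gives an injection $z\mapsto J(z)$ with $J(z)\subset z$ and $|J(z)|\le q$.

Choose $z^*$ to maximize $\omega^{z\setminus J(z)}$, and put $u=z^*\setminus J(z^*)$. Then

$$\operatorname{pr}_\theta(Z\in\mathcal Z)\le p_0\,\omega^u\sum_{|J|\le q}\omega^J\le p_0\sum_{|J|\le q}\omega^{u\triangle J}.$$

The right-hand side is the probability that $Z$ differs from $u$ in at most $q$ cases. Any such $Z$ differs from $z^*$ in at most $2q$ cases, so this probability is at most $\alpha$.

For the last assertion, take $n\ge q$ rows in general position and all success probabilities $1/2$. With radius $q-1$, every completely separated vector has $P$-value $\alpha=2^{-n}\sum_{j<q}\binom nj$. By Cover's formula [5], complete separation has probability

$$2^{1-n}\sum_{j<q}\binom{n-1}j=\alpha+2^{-n}\binom{n-1}{q-1}>\alpha.\qquad\square$$

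*Proof of Theorem 6.* Write $S_F$ for the total mean of the cells whose rows lie outside $F$. Region (1) misses exactly when $S_{F(Y)}\ge x$.

For the lower bound, take $N\ge q$ cells with rows $(1,i,\dots,i^{q-1})$ and common mean $x/(N-k)$. Suppose the total count is at most $k$, and let $J$ be the set of occupied cells. The polynomial $-\prod_{j\in J}(i-j)^2$ has degree at most $q-1$. It gives a direction of recession that vanishes only on the cells in $J$. Hence $S_{F(Y)}\ge x$. As $N\to\infty$, the total count converges to a Poisson variable with mean $x$, which gives the bound.

Proper faces have dimension at most $q-1$. By Theorem 1(d), the event $S_{F(Y)}\ge x$ implies $P_\theta\le\operatorname{pr}\{\operatorname{Poisson}(x)\le q-1\}$. Theorem 1(a) then gives the second upper bound.

For the first upper bound, let $a_F$ be the probability that the arrivals in $F$ up to time one generate $F$. Then $\operatorname{pr}\{F(Y)=F\}=a_Fe^{-S_F}$. Fix $v\ge1$ and put $r=\lfloor2v\rfloor$. If $S_F\le v$, Markov's inequality shows that at most $r$ arrivals fall outside $F$ with probability at least $1/2$. This event is independent of the arrivals in $F$. Consequently

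$$\sum_{F:\,S_F\le v}a_F\le2\,EM,\tag{7}$$

where $M$ counts the faces that are generated by their own arrivals and omit at most $r$ arrivals.

We bound $M$ for every realization. From the arrivals, successively remove maximal linearly independent subsets $B_1,\dots,B_{r+1}$, some possibly empty. Their union $U$ has at most $q(r+1)$ elements.

A face $F=C\cap\delta^\perp$ counted by $M$ contains some $B_j$ entirely. Every arrival outside $U$ is in the span of that $B_j$, and so lies in $F$. Thus $U\cap F$ determines the arrivals in $F$, and therefore determines $F$. Also, $U\cap F$ is the set of generators lying on a face of the cone generated by $U$.

Modulo its lineality space, that cone is trivial or is a cone over a polytope of dimension at most $q-1$ with at most $|U|$ vertices. By the upper bound theorem [14], a polytope of dimension $D$ with $u$ vertices has $O_D(u^{\lfloor D/2\rfloor})$ faces. Hence the sum in (7) is at most $c_q'v^k$. Finally,

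$$\operatorname{pr}\{S_{F(Y)}\ge x\}\le\sum_{j\ge0}c_q'(x+j+1)^ke^{-x-j}\le c_q(1+x)^ke^{-x}.\qquad\square$$
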